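\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{Universal Nonlinear Gradient Mappings: Optimal Stochastic Optimization under Heavy-tail Noise of Unknown Shape or Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear stochastic gradient descent (SGD) counters heavy-tailed noise by passing each stochastic gradient through a fixed map. The best map is the score of the noise density, which is unknown. We ask whether a single map can be nearly best for all densities in a large class at once. We show that sign, clipping, normalization, quantization and orthogonalization can all lose an unbounded factor, however they are tuned. We then construct two universal maps. The first applies when the noise components are i.i.d.\ with a symmetric unimodal density of finite Fisher information, which may be redrawn at every iteration. It converges globally, and its efficiency relative to the Cram\'er--Rao bound tends to one as the dimension grows. The second applies to $m\times n$ gradients whose noise columns are Gaussian with a hidden random covariance, again redrawn at every iteration. It is the transposed pseudo-inverse of the gradient. It converges globally for $n\ge m+2$, and a finite-time bound shows that its leading squared error is at most $n/(n-m-1)$ times the lower bound for a method that is told every covariance. We prove that no algorithm can guarantee a smaller factor, and that none can guarantee a finite factor when $n\le m+1$. The noise need not have any finite moment.
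\end{abstract}

\section{Introduction}

Gradient noise in machine learning is often heavy-tailed, e.g., \cite{simsekli,zhang}, and a common remedy is to clip, normalize or take the sign of the stochastic gradient. Jakoveti\'c et al.\ \cite{source}, building on \cite{pt}, treat these remedies as instances of one method, in which a fixed monotone map $\Psi$ is applied to the noisy gradient. For strongly convex costs and symmetric noise they prove convergence, and for component-wise maps they compute the asymptotic variance. Their formula shows that the choice of $\Psi$ matters and that the best choice is the score $-(\ln p)'$ of the noise density $p$. This leaves the design question open, because $p$ is not known.

In this paper we look for \emph{universal} nonlinearities: fixed maps, with no memory and no tuning parameter, that converge globally and do almost as well as the score for every noise in a nonparametric class. We first show that the familiar maps do not qualify. Gradients of convex functions, which include all the maps of \cite{source} and the orthogonalization used in Muon \cite{muon}, can lose an unbounded factor even when tuned to the noise. No fixed component-wise map, monotone or not, is universal either (Theorem~\ref{thm:neg}).

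We then show that universal maps exist. For noise with i.i.d.\ symmetric unimodal components, as in \cite{source}, we give one explicit map whose efficiency tends to one with the dimension, for every density with finite Fisher information (Theorem~\ref{thm:shape}). This remains true when the density is hidden and redrawn at every iteration.

Our main result concerns dependent components. Let the gradient be an $m\times n$ matrix whose noise columns are Gaussian with a hidden random covariance $\Sigma$, with no restriction on how heavy the tails of $\Sigma$ are. We consider the map
\[
\Psi(W)=(WW^\top)^{-1}W,
\]
which replaces each singular value of $W$ by its reciprocal. With this map, averaged SGD performs as if the noise covariance were $\frac{n}{n-m-1}(\E\Sigma^{-1})^{-1}$ (Theorem~\ref{thm:upper}). We prove that this is the exact minimax value over all algorithms (Theorem~\ref{thm:lower}). The matrix harmonic mean $(\E\Sigma^{-1})^{-1}$ can stay bounded while the norm of every noise sample tends to infinity, so the gain does not come from discarding or down-weighting bad samples (Example~\ref{ex:needle}).

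Technically, the difficulty is that neither map is monotone or bounded, so the usual arguments for descent do not apply. For the pseudo-inverse, we show that the mean update is a positive definite matrix times the true gradient, at every point and for every covariance. For the lower bound, we build a least favorable noise that hides the information in one row behind the other rows.

Several works give rates for nonlinear methods under symmetric heavy-tailed noise, e.g., \cite{puchkin,armacki}. They optimize the exponent of the rate, with constants that depend on the chosen map, and \cite{armacki} notes the lack of lower bounds under its noise conditions. Huber's theory \cite{huber} gives the best map for a neighborhood of a known density, and \cite{fkxs} finds the best monotone scalar map for a given density. Adaptive procedures learn one fixed density from past samples, both in estimation \cite{hajek,stone} and in scalar stochastic approximation \cite{fabian}. Our first map borrows the idea of estimating the score from spacings \cite{hajek}, and applies it across the components of a single gradient.

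The second map also has relatives in statistics. For $m=1$ it is $w/\|w\|^2$. This weighting goes back to the common-mean problem of Neyman and Scott \cite{ns} and is used in high-dimensional location tests \cite{flm,yzf}. Unknown \emph{scalar} noise levels are studied for mean estimation in \cite{cdkl,cv,hss} and for SGD in \cite{zldsj}. For general $m$, the idea of estimating the Gaussian score $\Sigma^{-1}W$ by a multiple of $(WW^\top)^{-1}W$, with relative loss $(m+1)/n$, is due to Efron and Morris \cite{em}. To our knowledge, its use as a gradient map, its global convergence, and the matching lower bound are new.

\textbf{Paper organization}. Section~2 sets up the model and defines efficiency. Sections~3 and~4 state the results for unknown shape and unknown covariance, and Sections~5 and~6 prove them. Section~7 concludes. The Appendix contains two general tools.

\textbf{Notation}. The symbol $\|\cdot\|$ is the Euclidean norm for points of $\R^d$ and the spectral norm for operators. We write $\preceq$ for the semidefinite order, $I$ for the identity, and $u_+=\max\{u,0\}$. When $d=mn$, points of $\R^d$ are $m\times n$ matrices with the Frobenius norm, and an $m\times m$ matrix is identified with the operator of left multiplication on $\R^d$. Traces of covariance and information operators are over $\R^d$.

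\section{Problem Model and the Efficiency of a Nonlinearity}

We minimize a function $f:\R^d\to\R$ that satisfies the following.

\begin{assumption}\label{as:f}
The function $f$ is $\mu$-strongly convex, with $L$-Lipschitz gradient and $L_2$-Lipschitz Hessian.
\end{assumption}

Let $x^\star$ be the minimizer, $f^\star=f(x^\star)$ and $H=\nabla^2f(x^\star)$. Given an odd measurable map $\Psi:\R^d\to\R^d$ and a deterministic $x^0$, nonlinear SGD is
\begin{equation}\label{eq:sgd}
x^{t+1}=x^t-\alpha_t\Psi(\nabla f(x^t)+\nu^t).
\end{equation}

\begin{assumption}[Gradient noise]\label{as:noise}
The pairs $(\xi^t,\nu^t)$ are i.i.d.\ copies of $(\xi,\nu)$, and $\xi^t$ is not observed. Given $\xi$, the noise $\nu$ has a symmetric density $p_\xi$, and $\sqrt{p_\xi}$ has a square integrable weak gradient. The score $s_\xi=-\nabla\ln p_\xi$ and the Fisher information $\I_\xi=\E[s_\xi(\nu)s_\xi(\nu)^\top\mid\xi]$ satisfy $\E\|\I_\xi\|^{3/2}\le M<\infty$.
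\end{assumption}

The last condition limits how often the noise is extremely concentrated. It does not restrict the tails. The marginal density $p$ of $\nu$ has score $s(\nu)=\E[s_\xi(\nu)\mid\nu]$, so its Fisher information $\I$ satisfies
\[
\I\preceq\bar\I:=\E\,\I_\xi .
\]
The matrix $\bar\I$ is the information available to a method that is told every $\xi^t$.

For a map $\Psi$ with $\E\|\Psi(\nu)\|^2<\infty$, put
\[
A=\E[\Psi(\nu)s(\nu)^\top]=\E[\Psi(\nu)s_\xi(\nu)^\top],\qquad C=\E[\Psi(\nu)\Psi(\nu)^\top],\qquad V=A^{-1}CA^{-\top}.
\]
We call $V$ the \emph{effective noise covariance}. It is the matrix form of the ratio $\sigma_\Psi^2/\phi'(0)^2$ in \cite{source}, and for linear SGD it is the covariance of $\nu$. The Cram\'er--Rao inequality gives $V\succeq\I^{-1}$, with equality for $\Psi=s$. The \emph{efficiency} of $\Psi$ is the largest $e\in[0,1]$ such that $eV\preceq\I^{-1}$. It is zero if $V$ is undefined.

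To attain $V$ without knowing $A$ or $H$, we average the iterates \cite{pj}. Given a budget of $T$ gradients, any $a>0$, and an exponent $\eta$ specified in each theorem, we use
\begin{equation}\label{eq:avg}
\alpha_t\equiv aT^{2\eta-1},\qquad T_0=\lfloor T^{1-\eta}/2\rfloor,\qquad \bar x^T=\frac1{T-T_0}\sum_{t=T_0}^{T-1}x^t .
\end{equation}
As usual in local minimax theory, we measure an output $\hat x^T$ by its truncated, normalized mean squared error (MSE)
\[
\mathcal R_c(\hat x^T;f)=\E\min\{c,\;T\|\hat x^T-x^\star\|^2\},\qquad c\ge1 .
\]
With $f_\theta(x)=f(x)-\langle\theta,x\rangle$, the \emph{local risk} of an algorithm at $f$ is
\[
\mathcal R=\lim_{c\to\infty}\ \liminf_{T\to\infty}\ \sup_{\|\theta\|\le T^{-1/4}}\mathcal R_c(\hat x^T;f_\theta).
\]
Every algorithm that makes $T$ adaptive queries to the noisy gradient, even one that knows $p$, satisfies (see Appendix~B)
\begin{equation}\label{eq:lam}
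\mathcal R\ \ge\ \tr(H^{-1}\I^{-1}H^{-1}).
\end{equation}
If it is also told every $\xi^t$, the same bound holds with $\bar\I$ in place of $\I$.

\section{Main results: Unknown Noise Shape}

We begin with the limits of the known maps. Let $P_{q,\sigma}=q\,\mathcal N(0,I)+(1-q)\,\mathcal N(0,\sigma^2I)$ on $\R^d$, where $q\in[0,1]$ and $\sigma\ge1$.

\begin{theorem}[Limits of monotone and of fixed maps]\label{thm:neg}
\leavevmode
\begin{enumerate}
\item For every $q\in(0,1)$ and all sufficiently large $\sigma$, every odd map that is a subgradient of a convex function has efficiency at most $2dq$ under $P_{q,\sigma}$.
\item For every odd measurable map, the infimum of its efficiency over the laws $P_{q,\sigma}$ is at most $(1-2/d)_+$.
\end{enumerate}
\end{theorem}

Since $q$ can be arbitrarily small, part~1 rules out every component-wise and joint nonlinearity of \cite{source}. Under i.i.d.\ components, a component-wise map has the efficiency of its scalar version. Part~2 with $d=1$ therefore shows that a universal map must couple the components. We construct one for the following noise.

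\begin{assumption}[Hidden shape]\label{as:shape}
Given $\xi$, the components of $\nu$ are i.i.d. Their density on $\R$ is symmetric, absolutely continuous and nonincreasing on $[0,\infty)$, and its Fisher information $\iota_\xi$ satisfies $\E\iota_\xi^{3/2}<\infty$. The law of this random density does not depend on $d$.
\end{assumption}

With $\xi$ constant, this covers every symmetric unimodal density with finite Fisher information. With $\xi$ random, it also covers isotropic stable and Student noise, and noise whose tail index changes from one iteration to the next.

Let $d\ge11$, $k=\lceil d^{1/5}\rceil$ and $\ell=\lfloor(d-1)/k\rfloor$, so that $\ell\ge5$. To define the $i$-th output at $w\in\R^d$, sort the $d-1$ numbers $|w_l|$, $l\ne i$. Let $y_0=0$. For $j=1,\dots,k$, let $y_j$ be the $j\ell$-th smallest of these numbers and let $h_j=1/(k(y_j-y_{j-1}))$. Set
\begin{equation}\label{eq:shape}
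[\Psi(w)]_i=\operatorname{sign}(w_i)\Big(\frac{h_1}{k}+k\sum_{j=1}^{k-1}(h_j-h_{j+1})_+\,\one\{y_{j-1}<|w_i|\le y_j\}\Big),
\end{equation}
and $\Psi(w)=0$ on the null set where this is undefined. The $h_j$ are the heights of a histogram of the other components, and the whole map can be computed with one sort.

\begin{theorem}[Convergence and universal efficiency: Unknown shape]\label{thm:shape}
Let Assumptions~\ref{as:f} and~\ref{as:shape} hold, and let $\Psi$ be given by \eqref{eq:shape}. Then $V=v_dI$ for a scalar $v_d$, and the following hold.
\begin{enumerate}
\item If $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $x^t\to x^\star$ almost surely.
\item With \eqref{eq:avg} and $\eta=1/18$, there is a constant $K$ independent of $T$ and $c$ such that
\[
\mathcal R_c(\bar x^T;f)\le v_d\tr(H^{-2})+cKT^{-1/18}.
\]
\item As $d\to\infty$, $v_d\to1/\E\iota_\xi$. In particular, the efficiency of $\Psi$ tends to one.
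\end{enumerate}
\end{theorem}

Thus, in high dimension, one memoryless map asymptotically matches every algorithm, including those that are told the noise density at each iteration.

\begin{example}
Let the components have density $\frac{\beta-1}{2}(1+|u|)^{-\beta}$ with $\beta>1$. This family is used in \cite{source} with $\beta>2$. Its Fisher information is $\beta^2(\beta-1)/(\beta+1)$. The sign map has $V=(\beta-1)^{-2}I$ and efficiency $1-\beta^{-2}$, which vanishes as $\beta\downarrow1$. The efficiency of \eqref{eq:shape} tends to one for every $\beta$.
\end{example}

\section{Main results: Unknown Noise Covariance}

We now let $d=mn$ and view gradients as $m\times n$ matrices.

\begin{assumption}[Hidden covariance]\label{as:cov}
We have $\nu=\Sigma^{1/2}\Gamma$, where $\Gamma\in\R^{m\times n}$ has i.i.d.\ standard Gaussian entries and $\Sigma$ is an independent random positive definite $m\times m$ matrix with $\E\|\Sigma^{-1}\|^{3/2}\le M<\infty$.
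\end{assumption}

Here $\xi=\Sigma$ and $\I_\xi=\Sigma^{-1}$. We write $\Lambda=\E\Sigma^{-1}=\bar\I$ and let $\lambda$ be its smallest eigenvalue. The rows of $\nu$ may be dependent and may have different tail indices. The model is suggested by linear layers: a sum $\sum_j\delta_jz_j^\top$, with standard Gaussian inputs $z_j$ independent of the errors $\delta_j$, has the law of $\Sigma^{1/2}\Gamma$ with $\Sigma=\sum_j\delta_j\delta_j^\top$.

We use the map
\begin{equation}\label{eq:pinv}
\Psi(W)=(WW^\top)^{-1}W,
\end{equation}
with $\Psi(W)=0$ when $WW^\top$ is singular.

\begin{theorem}[Convergence and MSE: Unknown covariance]\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:cov} hold, let $n\ge m+2$, and let $\Psi$ be given by \eqref{eq:pinv}.
\begin{enumerate}
\item If $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $x^t\to x^\star$ almost surely.
\item With \eqref{eq:avg} and $\eta=1/6$, for all $T\ge1$ and $c\ge1$,
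\begin{equation}\label{eq:main}
\mathcal R_c(\bar x^T;f)\le\frac{n}{n-m-1}\,\tr(H^{-1}\Lambda^{-1}H^{-1})+cKT^{-1/6}.
\end{equation}
Here $K$ is at most a fixed polynomial in $d,M,1/\lambda,a,1/a,1/\mu,L,L_2$ and $f(x^0)-f^\star$.
\item We have $V=\frac n{n-m-1}\Lambda^{-1}$. In particular, the efficiency is at least $1-(m+1)/n$ for every law of $\Sigma$.
\end{enumerate}
\end{theorem}

\textbf{Remark}. The bound \eqref{eq:main} depends on the noise only through $\Lambda$ and $M$, and the algorithm uses neither. The proof also works when the law of $\Sigma^t$ depends on the past, provided that the conditional mean of $(\Sigma^t)^{-1}$ is $\Lambda$ and the conditional moment bound $M$ holds. In that case there is no fixed density to learn.

The next theorem shows that the constant in \eqref{eq:main} and the condition $n\ge m+2$ are both optimal.

\begin{theorem}[Exact minimax risk: Unknown covariance]\label{thm:lower}
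Let $m,n\ge1$, let $\Lambda$ be a positive definite $m\times m$ matrix, and let $\mathcal P(\Lambda)$ be the set of noise laws that satisfy Assumption~\ref{as:cov} for some $M$ and have $\E\Sigma^{-1}=\Lambda$. For every $e>(n-m-1)_+/n$, some law in $\mathcal P(\Lambda)$ has $\I\preceq e\Lambda$. Consequently, for every $f$ that satisfies Assumption~\ref{as:f},
\[
\inf_{\text{algorithms}}\ \sup_{\mathcal P(\Lambda)}\ \mathcal R=
\begin{cases}
\dfrac n{n-m-1}\,\tr(H^{-1}\Lambda^{-1}H^{-1}), & n\ge m+2,\\[2mm]
\infty, & n\le m+1 .
\end{cases}
\]
The value is the same if the algorithm may depend on the noise law. For $n\ge m+2$ it is attained by averaged nonlinear SGD with the map \eqref{eq:pinv}, for all $f$ and $\Lambda$ simultaneously.
\end{theorem}

A method that is told every $\Sigma^t$ still has local risk at least $\tr(H^{-1}\Lambda^{-1}H^{-1})$. For a large layer with $n=4m$, the pseudo-inverse is therefore within a factor of about $4/3$ of such a method. For $m=1$, Theorems~\ref{thm:neg} and~\ref{thm:upper} also show that it has the largest worst-case efficiency of all fixed maps.

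\begin{example}\label{ex:needle}
Let $m\ge2$, $n\ge m+2$ and $\Sigma=uu^\top+R^2(I-uu^\top)$, where $u$ is uniform on the unit sphere and $R\ge1$. Each noise sample has norm of order $R$, but it is small in one hidden direction. We have $\Lambda\succeq I/m$ and $M=1$. Hence the pseudo-inverse has $V\preceq\frac{mn}{n-m-1}I$, and the whole bound \eqref{eq:main} holds uniformly in $R$.

For comparison, take any map that commutes with left and right orthogonal transformations. By symmetry, $V=vI$ with $v=d\,\tr C/(\tr A)^2$ and $\tr A=\E\langle\Psi(\nu),\Sigma^{-1}\nu\rangle$.

For a radial map $\Psi(W)=\varphi(\|W\|)W$, monotone or not, the Cauchy--Schwarz inequality gives $(\tr A)^2\le\tr C\cdot\E[\|\Gamma\|^4/\|\nu\|^2]$. Thus $v=\Omega(R^2)$ for linear, clipped, normalized and inverse-norm weighted SGD.

For the orthogonalization $\Psi(W)=(WW^\top)^{-1/2}W$, we have $\tr C=m$. Also, $\tr A$ is at most the expected nuclear norm of $\Sigma^{-1/2}\Gamma$, which is at most $\sqrt n+o(1)$ as $R\to\infty$. Thus $v\ge m^2-o(1)$, which is worse than the pseudo-inverse by a factor of order $m$ when $n\ge2m+2$.
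\end{example}

\section{Intermediate results and proofs: Unknown noise shape}

Subsection~5.1 proves the negative result. Subsection~5.2 analyzes the map \eqref{eq:shape}.

\subsection{Proof of Theorem~\ref{thm:neg}}

Under $P_{q,\sigma}$ we have $\I=\iota I$ for a scalar $\iota$. A map with efficiency at least $e>0$ has an invertible $A$ and satisfies
\begin{equation}\label{eq:eff}
e\,\iota\,C\preceq AA^\top .
\end{equation}
If $\sigma\to\infty$ and $q\sigma^d\to\infty$, then $p/q$ and its gradient converge pointwise to the standard Gaussian density and its gradient. By Fatou's lemma, in this limit,
\begin{equation}\label{eq:fatou}
\liminf\iota/q\ge1 .
\end{equation}

\emph{Part 1.} Write $\nu=\xi z$ with $z\sim\mathcal N(0,I)$ and $\xi\in\{1,\sigma\}$. Integration by parts shows that $A$ is the integral of $p$ against the distributional Hessian of the convex function. Hence $A$ is symmetric and positive semidefinite. For fixed $z$, the quantity $\langle\Psi(\xi z),z\rangle$ is nondecreasing in $\xi$, while $1/\xi$ is decreasing. Chebyshev's association inequality and Cauchy--Schwarz give
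\[
\tr A=\E[\xi^{-1}\langle\Psi(\xi z),z\rangle]\le\E[\xi^{-1}]\sqrt{d\,\tr C}.
\]
Take traces in \eqref{eq:eff} and use $\tr A^2\le(\tr A)^2$. This yields $e\le d(\E\xi^{-1})^2/\iota$. As $\sigma\to\infty$ we have $\E\xi^{-1}\to q$, and \eqref{eq:fatou} completes the proof.

\emph{Part 2.} Suppose that the efficiency is at least $e>(1-2/d)_+$ for all $q$ and $\sigma$. Let $\psi$ be the first component of $\Psi$, and let $Q(\sigma)=\E\psi(\sigma z)^2\in(0,\infty)$. By \eqref{eq:eff},
\begin{equation}\label{eq:scalar}
e\,\iota\,\E\psi(\nu)^2\le\|\E[\psi(\nu)s(\nu)]\|^2 .
\end{equation}
First take $q=0$. For a unit vector $u$ we have $\E[\langle u,z\rangle^2/\|z\|^2]=1/d$. So \eqref{eq:scalar} and Cauchy--Schwarz give
\[
eQ(\sigma)\le\|\E[\psi(\sigma z)z]\|^2\le\frac1d\E[\psi(\sigma z)^2\|z\|^2]=Q(\sigma)+\frac{\sigma Q'(\sigma)}d .
\]
The last equality follows by differentiating the Gaussian density in $\sigma$. Integrating, we get $Q(\sigma)\ge Q(1)\sigma^{-d(1-e)}$.

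By the assumption on $e$, we can choose $\beta$ with $d(1-e)<\beta<\min\{d,2\}$. Take $q=\sigma^{-\beta}$ and let $\sigma\to\infty$. Then $\E\psi(\nu)^2\ge Q(\sigma)/2$ for large $\sigma$, and
\[
\|\E[\psi(\nu)s(\nu)]\|\le q\sqrt{Q(1)}+\sqrt{Q(\sigma)}/\sigma .
\]
By \eqref{eq:scalar}, $e\iota\le4q^2\sigma^{d(1-e)}+4\sigma^{-2}=o(q)$. This contradicts \eqref{eq:fatou}. \qed

\subsection{Proof of Theorem~\ref{thm:shape}}

In the next two lemmas, the components of $\nu$ are i.i.d.\ with one fixed density $p_1$ as in Assumption~\ref{as:shape}. Its score is $s_1$ and its Fisher information is $\iota$. The map \eqref{eq:shape} is homogeneous of degree $-1$, so in the proofs we rescale to $\iota=1$. Then $2p_1(0)=\int|p_1'|\le1$.

\begin{lemma}\label{lem:reg}
There is a constant $K_d$, depending only on $d$, such that for all $g\in\R^d$,
\[
\E\|\Psi(g+\nu)\|^2\le K_d\,\iota,\qquad \E\|\Psi(g+\nu)-\Psi(\nu)\|^2\le K_d\,\iota^{5/4}\|g\|^{1/2}.
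\]
\end{lemma}

\begin{proof}
The value of $K_d$ may change from line to line. The variables $|g_l+\nu_l|$ are independent and have densities at most one. Let $h_{\max}$ be the largest of the heights $h_j$, over all $i$ and $j$. If $h_{\max}>u$, then $\ell$ of these variables lie within distance $1/(ku)$ to the right of zero or of another variable. A union bound gives $\Prob(h_{\max}>u)\le K_du^{-\ell}$. Since $\ell\ge5$, the fourth moments of $h_{\max}$ and $\|\Psi(g+\nu)\|$ are at most $K_d$, uniformly in $g$. This proves the first bound.

Let $\mathcal B$ be the event that two of the numbers $0,|\nu_1|,\dots,|\nu_d|$ are within distance $4\|g\|$. Then $\Prob(\mathcal B)\le K_d\|g\|$. By Cauchy--Schwarz, $\mathcal B$ contributes at most $K_d\|g\|^{1/2}$ to the second expectation.

Outside $\mathcal B$, adding $g$ preserves all signs and the order of the absolute values. It changes each $y_j-y_{j-1}$ by at most $2\|g\|$, which is less than half its value. So it changes $h_j$ by at most $4k\|g\|h_j^2$, and this event contributes at most $K_d\|g\|^2$. The second bound follows for $\|g\|\le1$. For $\|g\|>1$ it follows from the first.
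\end{proof}

\begin{lemma}\label{lem:score}
Let $\delta_d=\iota^{-1}\E([\Psi(\nu)]_1-s_1(\nu_1))^2$. Then $\delta_d$ is at most an absolute constant, and $\delta_d\to0$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $|\nu_1|$. For $u\in(0,1)$, put $J(u)=2p_1(F^{-1}(u))$ and $S(u)=s_1(F^{-1}(u))$. Then $J$ is absolutely continuous, $0<J\le1$, $J'=-S\le0$ almost everywhere, and $\int_0^1S^2=1$.

Let $U=F(|\nu_1|)$, $U_j=F(y_j)$ and $\psi=|[\Psi(\nu)]_1|$. Then $\delta_d=\E(\psi-S(U))^2$. The variable $U$ is uniform and independent of the $U_j$, and $\Delta_j=U_j-U_{j-1}$ has the $\mathrm{Beta}(\ell,d-\ell)$ law. Since $y_j-y_{j-1}=\int_{U_{j-1}}^{U_j}du/J(u)$, we have
\[
h_j=\bar J_j/(k\Delta_j),
\]
where $\bar J_j$ is the harmonic mean of $J$ on $[U_{j-1},U_j]$. The moments of the Beta law give $\E(1/(k\Delta_j)-1)^4=O(\ell^{-2})$. Hence
\[
\vartheta:=k\max_j|1/(k\Delta_j)-1|\quad\text{satisfies}\quad\E\vartheta^4=O(k^7/d^2).
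\]

On $\{\vartheta>1\}$ we have $\psi\le4k\vartheta$. This event contributes $O(k^2\E\vartheta^4)=O(d^{-1/5})$ to $\delta_d$.

On $\{\vartheta\le1\}$ we have $\Delta_j\le2/k$ and $|h_j-\bar J_j|\le\vartheta/k$. If $U>U_{k-1}$, then $\psi\le2/k$. If $U\in(U_{j-1},U_j]$ with $j\le k-1$, then
\begin{equation}\label{eq:bin}
|\psi-k(\bar J_j-\bar J_{j+1})|\le2\vartheta+\frac2k,\qquad
0\le k(\bar J_j-\bar J_{j+1})\le k\int_{U_{j-1}}^{U_{j+1}}S\le4S^*(U).
\end{equation}
Here $S^*$ is the uncentered Hardy--Littlewood maximal function of $S$, whose $L^2$ norm is at most an absolute constant. So $\psi\le3+4S^*(U)$ on $\{\vartheta\le1\}$, which proves the uniform bound.

Finally, condition on $U=u$, where $J'(u)=-S(u)$ exists, and let $d\to\infty$. In probability, $\vartheta\to0$ and $U_{k-1}\to1$, so \eqref{eq:bin} applies with probability tending to one. Let $u_l$ be the midpoint of $[U_{l-1},U_l]$. A first-order expansion of $1/J$ at $u$ gives
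\[
\bar J_l=J(u)-S(u)(u_l-u)+o(1/k),\qquad l=j,\,j+1 .
\]
Since $k(u_{j+1}-u_j)\to1$, we get $\psi\to S(u)$ in probability. Dominated convergence gives $\delta_d\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
We verify conditions (A1)--(A3) of Theorem~\ref{thm:sa} in Appendix~A with $\gamma=1/4$. Let $\phi(g)=\E\Psi(g+\nu)$.

Fix $g$ with $\|g\|\le r$ and an index $i$. By symmetry, take $g_i\ge0$. Condition on $\xi$ and on the other noise components. The $i$-th output is then $\operatorname{sign}(w_i)\psi(|w_i|)$ for a fixed function $\psi\ge h_1/k$. If $p_1$ is the conditional density of $\nu_i$, the conditional mean of this output is
\[
\int_0^\infty\psi(y)\,[p_1(y-g_i)-p_1(y+g_i)]\,dy\ \ge\ \frac{h_1}k\,\Prob(|\nu_i|\le g_i\mid\xi)\ \ge\ \frac{h_1g_i}{kr}\,\Prob(|\nu_i|\le r\mid\xi).
\]
The first inequality holds because unimodality makes the bracket nonnegative. The second holds because the distribution function of $|\nu_i|$ is concave. Also, $h_1\ge1/(k(r+\max_{l\ne i}|\nu_l|))$. Taking expectations and summing over $i$ gives (A1), with some $b>0$ for every $r$.

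The fundamental theorem of calculus, applied to the marginal density, gives
\[
\phi(g)-Ag=\int_0^1\E\big[(\Psi(ug+\nu)-\Psi(\nu))\langle s(\nu),g\rangle\big]\,du .
\]
Average Lemma~\ref{lem:reg} over $\xi$ and apply Cauchy--Schwarz. This gives (A2), (A3) and $\sup_g\E\|\Psi(g+\nu)\|^2<\infty$.

The map commutes with signed permutations, and these preserve the noise law. Hence $A=a_dI$, $C=c_dI$ and $v_d=c_d/a_d^2$. Parts~1 and~2 now follow from Theorem~\ref{thm:sa}. For part~3,
\[
\E\iota_\xi\ \ge\ \frac1{v_d}\ \ge\ 2a_d-c_d=\E[\iota_\xi(1-\delta_d(\xi))].
\]
The right side tends to $\E\iota_\xi$ by Lemma~\ref{lem:score} and dominated convergence.
\end{proof}

\section{Intermediate results and proofs: Unknown noise covariance}

In this section $k=n-m+1$ and $\Psi$ is the map \eqref{eq:pinv}. For invertible $B$ and orthogonal $O$,
\begin{equation}\label{eq:equiv}
\Psi(BWO)=B^{-\top}\Psi(W)O .
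\end{equation}
This reduces the analysis to $\Sigma=I$, which we treat first.

\subsection{Intermediate results and proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:gauss}
Let $k\ge3$. The following hold for every $Y\in\R^{m\times n}$.
\begin{enumerate}
\item $\E\|\Psi(Y+\Gamma)\|^2\le m/(k-2)$, with equality at $Y=0$.
\item $\E\Psi(Y+\Gamma)=D(Y)Y$ for a symmetric $m\times m$ matrix $D(Y)$ such that
\[
D(Y)\succeq(3nI+YY^\top)^{-1},\qquad\|D(Y)-I/n\|\le\|Y\| .
\]
\item For every $U\in\R^{m\times n}$, with equality at $Y=0$,
\[
\E\langle U,\Psi(Y+\Gamma)\rangle^2\le(1+d^{3/2}\|Y\|)\,\frac{\|U\|^2}{n(k-2)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:equiv} and the singular value decomposition, we may assume that the $i$-th row of $Y$ is $y_ie_i$, where $y_i\ge0$ and $e_i$ is the $i$-th coordinate vector of $\R^n$. Let $W=Y+\Gamma$ have rows $w_i$. Let $P_i$ be the orthogonal projector onto the complement of the span of the rows other than $w_i$. It has rank $k$ almost surely.

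The rows of $\Psi(W)$ form the dual basis of the rows of $W$. Hence the $i$-th row of $\Psi(W)$ is
\[
P_iw_i/\|P_iw_i\|^2 .
\]
Given the other rows, $P_iw_i$ is Gaussian in a $k$-dimensional space, with identity covariance and mean $y_iP_ie_i$. We use two classical identities \cite{js}. If $z\sim\mathcal N(\theta,I_k)$ and $N$ is Poisson with mean $\|\theta\|^2/2$, then
\begin{equation}\label{eq:poisson}
\E\frac1{\|z\|^2}=\E\frac1{k-2+2N},\qquad\E\frac z{\|z\|^2}=\pi(\|\theta\|^2)\,\theta,\quad\text{where }\ \pi(\|\theta\|^2)=\E\frac1{k+2N}.
\end{equation}
By Jensen's inequality, $1/(k+u)\le\pi(u)\le1/k$.

\emph{Part 1} follows from the first identity in \eqref{eq:poisson}.

\emph{Part 2.} Let $j\ne i$. Change the sign of column $j$ and, if $j\le m$, also of row $j$. This preserves the law of $W$ and changes the sign of the $(i,j)$ entry of $\Psi(W)$, so that entry has mean zero. By \eqref{eq:poisson}, we can therefore take $D(Y)$ diagonal, with entries
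\[
D_i=\E[\rho_i\,\pi(y_i^2\rho_i)],\qquad\rho_i=\|P_ie_i\|^2 .
\]
If $m=1$, then $\rho_i=1$. Otherwise, let $W'$ be $W$ without row $i$ and column $i$, and let $u$ be column $i$ of $W$ without its $i$-th entry. The Sherman--Morrison formula gives
\[
1/\rho_i=1+u^\top(W'W'^\top)^{-1}u .
\]
The vector $u$ is standard Gaussian and independent of $W'$. The matrix $W'$ has size $(m-1)\times(n-1)$, so part~1 applies to it with the same $k$. Thus
\[
\E[1/\rho_i]=1+\E\|\Psi(W')\|^2\le\frac{n-2}{k-2},
\]
and the last bound also holds for $m=1$. By Jensen's inequality and $k\ge3$,
\[
D_i\ge\E\frac1{k/\rho_i+y_i^2}\ge\frac1{3n+y_i^2}.
\]

For the second estimate, note that
\[
\Big|D_i-\frac{\E\rho_i}k\Big|\le\frac1k-\frac1{k+y_i^2}\le\frac{y_i}2 .
\]
At $Y=0$, rotation invariance gives $\E\rho_i=k/n$. The laws of $Y+\Gamma$ and $\Gamma$ are within total variation distance $\|Y\|/2$, and $0\le\rho_i\le1$. Hence $|\E\rho_i-k/n|\le\|Y\|/2$, and so $|D_i-1/n|\le\|Y\|$.

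\emph{Part 3.} At $Y=0$, invariance under signed permutations of rows and columns makes the second moment operator of $\Psi(\Gamma)$ a multiple of the identity. By part~1, the multiple is $1/(n(k-2))$.

Let $\psi=\langle U,\Psi\rangle$, and suppose that $\|Y\|^2\le1/d$. The function $\psi^2$ is even and homogeneous of degree $-2$. A Gaussian change of measure gives
\begin{align*}
\E\psi(Y+\Gamma)^2&\le\E[\psi(\Gamma)^2\cosh\langle Y,\Gamma\rangle]\le\E\big[\psi(\Gamma)^2\exp(\|Y\|^2\|\Gamma\|^2/2)\big]\\
&=(1-\|Y\|^2)^{1-d/2}\,\E\psi(\Gamma)^2\le(1+d\|Y\|^2)\,\E\psi(\Gamma)^2 .
\end{align*}
This implies the claim. If $\|Y\|^2>1/d$, part~1 gives $\E\psi(Y+\Gamma)^2\le d\,\E\psi(\Gamma)^2$, and $d\le d^{3/2}\|Y\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $g\in\R^{m\times n}$, put $Y=\Sigma^{-1/2}g$. By \eqref{eq:equiv},
\[
\Psi(g+\nu)=\Sigma^{-1/2}\Psi(Y+\Gamma).
\]
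The operator $U\mapsto\E[\Psi(\Gamma)\langle\Gamma,U\rangle]$ is a multiple of the identity, by the same invariance as above. Its trace is $\E\langle\Psi(\Gamma),\Gamma\rangle=m$. Together with $s_\xi(\nu)=\Sigma^{-1/2}\Gamma$ and part~3 of Lemma~\ref{lem:gauss}, this gives
\[
A=\frac\Lambda n,\qquad C=\frac\Lambda{n(k-2)},\qquad V=\frac n{n-m-1}\Lambda^{-1}.
\]
Since $\I\preceq\Lambda$, part~3 of the theorem follows.

We now verify the conditions of Theorem~\ref{thm:sa} with $\gamma=1$. Apply Lemma~\ref{lem:gauss} conditionally on $\Sigma$ and take expectations. In the notation of Appendix~A, we get for every $g$
\[
\|\phi(g)-Ag\|\le M\|g\|^2,\qquad C(g)\preceq C+d^{3/2}M\|g\|I,\qquad\tr C(g)\le mM^{2/3}.
\]
These are (A2) and (A3). For $\|g\|\le r$, the lemma also gives
\[
\langle\phi(g),g\rangle\ge\E\frac{\langle g,\Sigma^{-1}g\rangle}{3n+r^2\|\Sigma^{-1}\|}.
\]
Let $M'=(2M/\lambda)^2$. Then $\E[\|\Sigma^{-1}\|\one\{\|\Sigma^{-1}\|>M'\}]\le M/\sqrt{M'}=\lambda/2$. Restricting the expectation above to $\{\|\Sigma^{-1}\|\le M'\}$ therefore gives (A1) with
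\[
b=\frac{\lambda}{2(3n+r^2M')} .
\]
Parts~1 and~2 follow from Theorem~\ref{thm:sa}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct the least favorable noise in three steps.

\emph{Step 1: hiding a scale.} Suppose that $k\ge1$. Let $\sigma$ have density proportional to $\sigma$ on $[1,R]$, and let $y=\sigma z$ with $z\sim\mathcal N(0,I_k)$. The score of $y$ is $\E[\sigma^{-2}\mid y]\,y$. The trace of its Fisher information is therefore
\[
\Phi=\E\big[\sigma^{-2}\,\E[\sigma^{-2}\|y\|^2\mid y]\big].
\]
Given $y$, the variable $\sigma^{-2}\|y\|^2$ has density proportional to $u^{k/2-2}\exp(-u/2)$ on $[\|y\|^2/R^2,\|y\|^2]$. Its mean is at most $\varrho(\|y\|^2/R^2)$, where
\[
\varrho(v)=\frac{\int_v^\infty u^{k/2-1}\exp(-u/2)\,du}{\int_v^\infty u^{k/2-2}\exp(-u/2)\,du}.
\]
We have $\varrho(v)=O(1+v)$, and $\varrho(v)\to(k-2)_+$ as $v\downarrow0$.

Reweight the law of $\sigma$ by $\sigma^{-2}/\E\sigma^{-2}$. Under the new law, $\sigma=R^{1-U}$ with $U$ uniform on $[0,1]$. By dominated convergence,
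\[
\frac{\Phi}{\E\sigma^{-2}}\le\E\varrho(R^{-2U}\|z\|^2)\longrightarrow(k-2)_+=(n-m-1)_+\qquad(R\to\infty).
\]
Fix $R$ such that $\Phi<en\,\E\sigma^{-2}$. If $k\le0$, take $\sigma=R=1$ and $\Phi=0$, so that the same inequality holds.

\emph{Step 2: hiding one row behind the others.} If $m=1$, take $\nu=y$. Otherwise, let the last $m-1$ rows of $\nu$ form a standard Gaussian matrix $Z$, and let the first row be
\[
y=Z^\top\omega+\sigma z,\qquad\omega\sim\mathcal N(0,\beta^2I_{m-1}),\quad z\sim\mathcal N(0,I_n),
\]
where $Z,\omega,\sigma,z$ are independent. Given $(\sigma,\omega)$, the columns of $\nu$ are i.i.d.\ centered Gaussian vectors with
\[
\Sigma^{-1}=\sigma^{-2}\begin{pmatrix}1\\-\omega\end{pmatrix}\begin{pmatrix}1\\-\omega\end{pmatrix}^{\!\top}+\operatorname{diag}(0,1,\dots,1).
\]
So Assumption~\ref{as:cov} holds, and the first row contributes $n\E\sigma^{-2}$ to $\tr\bar\I$.

Given $(Z,\sigma)$, the row $y$ is centered Gaussian with covariance $\beta^2Z^\top Z+\sigma^2I$. The first row of the marginal score is therefore
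\[
\E[(\beta^2Z^\top Z+\sigma^2I)^{-1}y\mid y,Z].
\]
We split it along the row space and the kernel of $Z$, and let $\beta\to\infty$. Let $\lambda_j$ be the nonzero eigenvalues of $Z^\top Z$. By Jensen's inequality, the row space part has second moment at most $\E\sum_j(\beta^2\lambda_j+1)^{-1}$, which tends to zero.

The kernel has dimension $k_+$. The kernel part of the score is $\E[\sigma^{-2}\mid y,Z]\,y_\perp$, where $y_\perp$ is the projection of $y$ on the kernel. Given $Z$, the pair $(\sigma,y_\perp)$ is distributed as in Step~1. The law of $\sigma$ given $(y,Z)$ is its law given $(y_\perp,Z)$, reweighted by
\[
\prod_j(\beta^2\lambda_j+\sigma^2)^{-1/2}\exp\Big(-\frac{y_j^2}{2(\beta^2\lambda_j+\sigma^2)}\Big).
\]
Here the $y_j$ are the coordinates of $y$ along the corresponding eigenvectors, and they are of order $\beta$ in probability. Hence the ratio of the maximum to the minimum of this weight over $\sigma\in[1,R]$ tends to one in probability. The kernel part is bounded by $\|y_\perp\|$, so its second moment tends to $\Phi$.

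We can therefore fix $\beta$ such that the first row contributes less than $en\,\E\sigma^{-2}$ to $\tr\I$.

\emph{Step 3: spreading the loss over all directions.} Multiply the last $m-1$ rows of $\nu$ by a large constant. This leaves the contributions of the first row to $\tr\I$ and $\tr\bar\I$ unchanged, and makes those of the other rows arbitrarily small. We obtain $\tr\I<e\tr\bar\I$.

Next, multiply $\nu$ on the left by an independent, uniformly distributed orthogonal matrix. This preserves $\tr\bar\I$. It does not increase $\tr\I$, because the score of a mixture is a conditional expectation of the scores of its components. The law is now invariant under left and right orthogonal transformations, so both operators are multiples of the identity. Thus $\bar\I=\bar\iota I$ and $\I\preceq e\bar\iota I$ for some $\bar\iota>0$.

Finally, multiply $\nu$ on the left by $(\bar\iota\Lambda^{-1})^{1/2}$. All three operations preserve Assumption~\ref{as:cov}, and the resulting noise has $\bar\I=\Lambda$ and $\I\preceq e\Lambda$.

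\emph{The minimax value.} For this noise, \eqref{eq:lam} gives $\mathcal R\ge e^{-1}\tr(H^{-1}\Lambda^{-1}H^{-1})$ for every algorithm, even one that knows the law. Letting $e\downarrow(n-m-1)_+/n$ gives the lower bound. For the upper bound, apply \eqref{eq:main} to $f_\theta$. The constant $K$ is bounded for $\|\theta\|\le1$, and the Hessian at the minimizer of $f_\theta$ tends to $H$ as $\theta\to0$. \qed

\section{Conclusion}

We showed that the nonlinearity in SGD can be chosen nearly optimally without knowing the noise, provided that it couples the components and is not required to be monotone. For noise of unknown shape, one map is asymptotically efficient in high dimension. For noise of unknown covariance, the pseudo-inverse attains the exact minimax risk over all algorithms.

The results have limits. The convergence of $v_d$ in Theorem~\ref{thm:shape} is pointwise in the noise law and requires unimodality. The remainder in \eqref{eq:main} grows polynomially with the dimension and has not been optimized. For $m\ge2$, the pseudo-inverse is optimal in the sense of Theorem~\ref{thm:lower}; we have not shown that it also maximizes the worst-case efficiency among fixed maps. We report no experiments.

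\appendix
\section*{Appendix}

\section{Convergence and averaging for a general nonlinearity}

The following theorem is a finite-time form of the averaging argument of Polyak and Juditsky \cite{pj}. We prove it because our maps have a linear drift only on bounded sets. Let $\phi(g)=\E\Psi(g+\nu)$ and $C(g)=\E[\Psi(g+\nu)\Psi(g+\nu)^\top]$.

\begin{theorem}\label{thm:sa}
Let Assumption~\ref{as:f} hold, let $\gamma\in(0,1]$, and suppose that $\sup_g\tr C(g)<\infty$. Suppose also that for every $r>0$ there are $b,B>0$ such that, for $\|g\|\le r$:
\begin{itemize}
\item[(A1)] $\langle\phi(g),g\rangle\ge b\|g\|^2$;
\item[(A2)] $\|\phi(g)-Ag\|\le B\|g\|^{1+\gamma}$;
\item[(A3)] $C(g)\preceq C+B\|g\|^\gamma I$ and $\tr C(g)\le B$.
\end{itemize}
If $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $x^t\to x^\star$ almost surely. With \eqref{eq:avg} and $\eta=\gamma/(4+2\gamma)$, for all $T\ge1$ and $c\ge1$,
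\[
\mathcal R_c(\bar x^T;f)\le\tr(H^{-1}VH^{-1})+cKT^{-\eta}.
\]
Here $K$ is at most a polynomial, depending only on $\gamma$, in $d,a,1/a,1/b,B,1/\mu,L,L_2$ and $F_0=f(x^0)-f^\star$. The constants $b$ and $B$ are those for $r=\sqrt{2L(F_0+1)}$.
\end{theorem}

\begin{proof}
Write $F_t=f(x^t)-f^\star$, $g^t=\nabla f(x^t)$ and $\Psi^t=\Psi(g^t+\nu^t)$. Then $2\mu F_t\le\|g^t\|^2\le2LF_t$, and
\begin{equation}\label{eq:descent}
F_{t+1}\le F_t-\alpha_t\langle g^t,\Psi^t\rangle+\tfrac L2\alpha_t^2\|\Psi^t\|^2 .
\end{equation}

\emph{Almost sure convergence.} Take conditional expectations in \eqref{eq:descent} and apply the Robbins--Siegmund supermartingale theorem \cite{rs}. Almost surely, $F_t$ converges and $\sum\alpha_t\langle\phi(g^t),g^t\rangle<\infty$. Then $g^t$ is bounded, so (A1) gives $\liminf\|g^t\|=0$. Hence $F_t\to0$.

\emph{Localization.} Now let $\alpha=aT^{2\eta-1}$. Below, $K$ is a polynomial as in the statement, and it may change from line to line. We may assume that $b\le1$. We may also assume that $2\mu b\alpha\le1$ and $T^{1-\eta}\ge4$, since otherwise $T^\eta\le K$ and the claim follows from $\mathcal R_c\le c$.

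Let $\tau=\inf\{t:F_t>F_0+1\}$, so that $\|g^t\|\le r$ for $t<\tau$. The vectors $\varepsilon^t=(\Psi^t-\phi(g^t))\one\{t<\tau\}$ are martingale differences. If $\tau\le T$, then summing \eqref{eq:descent} and using (A1) gives
\[
1<-\alpha\sum_{t<T}\langle g^t,\varepsilon^t\rangle+\frac{L\alpha^2}2\sum_{t<T}\|\Psi^t\|^2\one\{t<\tau\}.
\]
By the Chebyshev and Markov inequalities, and since $\eta\le1/6$,
\begin{equation}\label{eq:exit}
\Prob(\tau\le T)\le(4r^2+L)B\alpha^2T\le KT^{-\eta}.
\end{equation}

Let $u_t=\E[F_t\one\{t<\tau\}]$. By \eqref{eq:descent}, $u_{t+1}\le(1-2\mu b\alpha)u_t+LB\alpha^2/2$. Hence $u_t\le F_0\exp(-2\mu b\alpha t)+K\alpha$. For $t\ge T_0$ we have $\alpha t\ge aT^\eta/4$, so the exponential term is at most $K/T$. Therefore
\begin{equation}\label{eq:local}
\E[\|x^t-x^\star\|^2\one\{t<\tau\}]\le K\alpha,\qquad t\ge T_0 .
\end{equation}

\emph{Averaging.} Conditions (A1) and (A2) imply $\langle Ag,g\rangle\ge b\|g\|^2$ for all $g$, so $\|A^{-1}\|\le1/b$. Put $\delta^t=A^{-1}\phi(g^t)-H(x^t-x^\star)$. By (A2) and Assumption~\ref{as:f}, $\|\delta^t\|\le K\|x^t-x^\star\|^{1+\gamma}$ for $t<\tau$.

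Let $N=T-T_0$, and sum \eqref{eq:sgd} over $T_0\le t<T$. On $\{\tau>T\}$ we obtain $\bar x^T-x^\star=\zeta+\rho$, where
\[
\zeta=-\frac{H^{-1}A^{-1}}N\sum_{t=T_0}^{T-1}\varepsilon^t,\qquad
\rho=H^{-1}\Big(\frac{A^{-1}(x^{T_0}-x^T)}{\alpha N}-\frac1N\sum_{t=T_0}^{T-1}\delta^t\Big).
\]
By \eqref{eq:local}, (A3), and $T/N\le1+T^{-\eta}$,
\begin{align*}
\E[\|\rho\|\one\{\tau>T\}]&\le K\big(\alpha^{-1/2}T^{-1}+\alpha^{(1+\gamma)/2}\big)\le KT^{-1/2-\eta},\\
T\,\E\|\zeta\|^2&\le\frac TN\big(\tr(H^{-1}VH^{-1})+K\alpha^{\gamma/2}\big)\le\tr(H^{-1}VH^{-1})+KT^{-\eta}.
\end{align*}
The function $u\mapsto\min\{c,u^2\}$ is $2\sqrt c$-Lipschitz. Thus
\[
\mathcal R_c(\bar x^T;f)\le T\,\E\|\zeta\|^2+2\sqrt{cT}\,\E[\|\rho\|\one\{\tau>T\}]+c\,\Prob(\tau\le T),
\]
and \eqref{eq:exit} completes the proof.
\end{proof}

\section{The information bound}

We derive \eqref{eq:lam} from linear tilts of the cost, as in \cite{dr}. A query of $f_\theta$ at $x$ returns $\nabla f(x)-\theta+\nu^t$. If we give $f$ to the algorithm, its output becomes a randomized function of the i.i.d.\ sample $\nu^t-\theta$, $t<T$. Since $\sqrt p$ has a square integrable weak gradient, this location model is differentiable in quadratic mean, with nonsingular information $\I$. The minimizer $x^\star(\theta)=(\nabla f)^{-1}(\theta)$ has derivative $H^{-1}$ at zero.

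For such a model, the H\'ajek--Le Cam theorem \cite[Theorem 8.11]{vdv} states that, for all estimators $\hat x^T$ and every nonnegative loss $\mathcal L$ with symmetric convex sublevel sets,
\[
\sup_{\mathcal H\text{ finite}}\ \liminf_{T\to\infty}\ \max_{h\in\mathcal H}\ \E_{h/\sqrt T}\,\mathcal L\Big(\sqrt T\big(\hat x^T-x^\star(h/\sqrt T)\big)\Big)\ \ge\ \int\mathcal L\;d\mathcal N(0,H^{-1}\I^{-1}H^{-1}).
\]
Take $\mathcal L(x)=\min\{c,\|x\|^2\}$ and let $c\to\infty$. If $\xi^t$ is observed, apply the same argument to the pairs $(\xi^t,\nu^t-\theta)$, whose information is $\bar\I$.

\end{document}
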